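# A Sanov Theorem for Random Orthonormal Frames: The Error Exponent of Orthogonal Slicing for Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Directional Slicing (ODS) estimates a sliced objective such as SIGReg by averaging over complete random orthonormal frames. Its variance is known, but the exponent of its error probability, which sets the direction budget at high confidence, was known only for special integrands. We determine this exponent in high dimension for arbitrary bounded integrands. For a Haar frame $u_1,\dots,u_K$ and any measurable $f$ with $|f|\le L$, we prove that $K^{-1}\log\mathbb E\exp\sum_jf(u_j)$ equals $\min_q\log\int e^{f+q}$ up to $O_L(\operatorname{Var}(f)/\log K)$, where $q$ ranges over degree-two spherical harmonics. At this scale, a frame behaves like independent directions with the best quadratic control variate. The proof also lowers the exponent in the Brascamp–Lieb inequality for frames from $2$ to $1+O(K^{-1/3})$ when all columns share one weight whose largest and smallest values have bounded ratio. For monotone functions of a Rayleigh quotient, including the characteristic function of every centered Gaussian target, we show that ODS dominates independent sampling in convex order in every dimension.

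## 1 Introduction

SIGReg compares an embedding with a target distribution along finitely many random directions (Balestriero & LeCun, 2025). Raza (2026) studied anisotropic Gaussian targets and proposed ODS, which groups these directions into Haar-distributed orthonormal frames. Each frame integrates degree-two harmonics exactly. ODS nevertheless did not reliably reduce direction budgets in Raza's experiments, and this was attributed to the harmonics of higher degree.

That explanation raises a question about the sampler: what does orthogonality do besides cancel degree two? A frame obeys $K(K-1)/2$ orthogonality constraints, and its last vector is determined up to sign by the others. Variance calculations see only pairs of directions. They leave open whether the joint dependence makes large errors exponentially more likely, or less likely, than degree-two cancellation predicts.

We show that for bounded integrands in high dimension it does neither. The error exponent is that of Sanov's theorem, restricted to direction laws with second moment $I_K/K$ (Theorem 1 and Corollary 2). The integrand may be any bounded measurable function and may change arbitrarily with $K$. The result therefore applies to the SIGReg loss at every fixed embedding and for every target.

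The upper bound rests on a product inequality for frames (Theorem 3). The lower bound constructs frames that follow a prescribed isotropic direction law. For Gaussian targets we also obtain a comparison with no error term (Proposition 10).

## 2 Background and related work

### 2.1 SIGReg and orthogonal slicing

Let $\sigma$ be the uniform probability measure on $\mathbb S^{K-1}$. For a batch $Z$ of $N$ embeddings and a target $Q$, the directional SIGReg loss is
$$\ell_Q(u;Z)=N\int_{\mathbb R}|\widehat\varphi_{Z,u}(t)-\varphi_{Q,u}(t)|^2w(t)\,dt .$$
It lies between $0$ and $4N\int w$. For $M$ a multiple of $K$, ODS averages it over the columns of $M/K$ independent Haar orthogonal matrices. We write $u_1,\dots,u_K$ for the columns of one such matrix.

Let $\mathcal Q$ be the space of degree-two harmonics $q_B(u)=K\,u^\top Bu$, where $B$ is symmetric and traceless. Every frame satisfies
$$\sum_{j=1}^Kq(u_j)=0\qquad(q\in\mathcal Q).\tag{1}$$
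A probability measure $\nu$ on the sphere is *isotropic* if $\int q\,d\nu=0$ for all $q\in\mathcal Q$. Relative entropy is denoted by $D$, and all functions are Borel.

### 2.2 Averages over equators

Let $W\subseteq\mathbb R^K$ be a subspace of dimension $d\ge3$, with uniform measure $\sigma_W$ on its unit sphere. Write $\bar h(W)=\int h\,d\sigma_W$. The Funk transform $Rh(u)=\bar h(W\cap u^\perp)$ is self-adjoint on $L^2(\sigma_W)$. It multiplies degree-$k$ harmonics by $r_k$, where $r_0=1$, $r_1=0$ and $r_{k+2}=-r_k(k+1)/(k+d-1)$ (Groemer, 1996). If $h_2$ denotes the degree-two component of $h$, then
$$\langle g,Rh\rangle=\bar g\,\bar h-\frac{\langle g_2,h_2\rangle}{d-1}+\langle g,R^{>}h\rangle,\qquad\|R^{>}\|\le\frac3{d^2-1},\tag{2}$$
where $R^{>}$ is self-adjoint and annihilates constants. Both halves of our argument use the negative sign of the middle term.

### 2.3 Deviations of orthogonal samplers

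Rowland et al. (2019) applied orthogonal sampling to sliced distances and showed that it can increase variance. Petrovic et al. (2026) computed its variance through spherical harmonics. Leluc et al. (2024) used harmonics as explicit control variates for independent directions.

Beyond variance, Lin et al. (2020) obtained exponential bounds for monotone functions of $|z^\top u|$ and related ridge functions. Large deviation principles cover continuous functions of a fixed number of rescaled coordinates (Ben Arous et al., 2001; Kim & Ramanan, 2023). A second-moment constraint already appears in those principles. A sliced loss generally depends on all $K$ coordinates and lies outside both classes.

For general $g\ge0$, the closest result we know is the Brascamp–Lieb inequality of Barthe et al. (2011), which extends work of Carlen et al. (2004) and gives
$$\mathbb E\prod_{j=1}^Kg(u_j)\le\|g\|_{L^2(\sigma)}^K.\tag{3}$$
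It guarantees half the error exponent of independent sampling. Indicators of small caps around a basis show that the exponent $2$ cannot be lowered without restricting $g$.

We borrow three methods. The first is the trickle-down argument of Oppenheim (2018) for high-dimensional expanders. The second is the passage from spectral bounds to concavity and entropy inequalities (Anari et al., 2019; 2022). The third is the tracking of densities along random equators, used by Klartag & Regev (2011) and by Zakharov (2023).

## 3 The error exponent of orthogonal slicing

For bounded $f$, define
$$F_K(f)=\frac1K\log\mathbb E\exp\sum_{j=1}^Kf(u_j),\qquad\Lambda(f)=\min_{q\in\mathcal Q}\log\int e^{f+q}\,d\sigma .$$
The function being minimized is strictly convex and coercive. At its minimizer $q$, the first-order condition says that $\nu_f=e^{f+q-\Lambda(f)}\sigma$ is isotropic. Every isotropic $\nu$ satisfies
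$$\int f\,d\nu-D(\nu\|\sigma)=\Lambda(f)-D(\nu\|\nu_f).\tag{4}$$
Hence $\Lambda(f)$ is the maximum of the left side over isotropic $\nu$. For independent directions, the analogue of $F_K(f)$ is the maximum over all $\nu$.

**Theorem 1 (Isotropic Sanov Principle).** *For every $L>0$ there are $C,c,K_0>0$ such that, for all $K\ge K_0$ and all $f:\mathbb S^{K-1}\to[-L,L]$,*
$$-\frac{C\operatorname{Var}_\sigma(f)}{K^{c}}\le F_K(f)-\Lambda(f)\le\frac{C\operatorname{Var}_\sigma(f)}{\log K}.\tag{5}$$

Sections 4 and 5 contain the proof. Because the error scales with the variance, the theorem controls moderate as well as large deviations.

**Corollary 2 (Two-Sided Tail Bound).** *Let $|f|\le L$, $\int f\,d\sigma=0$ and $V=\int f^2d\sigma>0$. Let $S_M$ be the ODS average of $f$ over $M$ directions, and set*
$$I(x)=\inf\Big\{D(\nu\|\sigma):\ \nu\text{ isotropic},\ \int f\,d\nu\ge x\Big\}.$$
*Fix $\theta\in(0,1]$ and put $x=\int f\,d\nu_{\theta f}$. If $K\ge K_0(L)$ and $M\theta^2V\ge\log K$, then, with $\delta=C(L)/\sqrt{\log K}$,*
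$$\mathbb P(S_M\ge x)\le e^{-M[I(x)-\delta\theta^2V]},\qquad\mathbb P(S_M\ge x-\delta\theta V)\ge e^{-M[I(x)+\delta\theta^2V]}.$$

The proof is in Appendix A.5. For SIGReg, take $f$ to be the centered loss divided by its supremum norm. The constants are then independent of the embedding, the batch size and the target.

## 4 Comparison with independent directions

**Theorem 3 (Product Inequality).** *Let $g>0$ satisfy $\sup g/\inf g\le T$, and let $K\ge64T^2$. Then*
$$\mathbb E\prod_{j=1}^Kg(u_j)\le\|g\|_{L^p(\sigma)}^K,\qquad p=1+6\,(T^2/K)^{1/3}.\tag{6}$$

Taking $g=e^{\theta f/p}$ shows that $M$ ODS directions obey the Chernoff bound of $M/p$ independent directions whenever $\theta(\sup f-\inf f)\le\log T$. Some excess of $p$ over $1$ is necessary: a small degree-four perturbation of a constant requires $p\ge1+3/(K+1)$.

### 4.1 Pair correlations in a weighted frame

Let $\pi_{W,n}$ be the law on ordered orthonormal $n$-tuples in $W$ whose density is proportional to $\prod_{j\le n}g(u_j)$. It is exchangeable. Given one vector $v$ of the tuple, the others have law $\pi_{W\cap v^\perp,n-1}$.

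**Lemma 4 (Weighted Pair Correlation).** *Suppose $\sup g/\inf g\le T$, $n\ge2$, $d=K-n+2\ge3$ and $A:=(d^2-1)/(3T)>n$. Under $\pi_{\mathbb R^K,n}$, every bounded $\phi$ satisfies*
$$\operatorname{Cov}(\phi(u_1),\phi(u_2))\le\frac{\operatorname{Var}\phi(u_1)}{A-n}.$$

*Proof.* We show by induction on $k\in\{2,\dots,n\}$ that the inequality holds with constant $1/(A-k+2)$ under $\pi_{W,k}$, for every $W$ of dimension $d+k-2$. Scale $g$ so that $1\le g\le T$.

For $k=2$, choose the constant $a$ so that $\int g(\phi-a)\,d\sigma_W=0$. By equation 2,
$$\operatorname{Cov}(\phi(u_1),\phi(u_2))\le\frac{\langle g(\phi-a),R[g(\phi-a)]\rangle}{\langle g,Rg\rangle}\le\frac1A\cdot\frac{\int g(\phi-a)^2d\sigma_W}{\langle g,Rg\rangle}.$$
The constant $a$ minimizes the last integral, so we may replace it by $\mathbb E\phi(u_1)$. The density of $u_1$ is $g\,Rg/\langle g,Rg\rangle$, and $Rg\ge1$. The right side is therefore at most $\operatorname{Var}\phi(u_1)/A$.

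Now let $k\ge3$, and let $\lambda=1/(A-k+3)$ be the constant for $k-1$. The operator $P\phi(v)=\mathbb E[\phi(u_1)\mid u_2=v]$ is a self-adjoint contraction on $L^2$ of the law of $u_1$. Apply the induction hypothesis conditionally on $u_3$ and take expectations:
$$\langle\phi,P\phi\rangle-\|P\phi\|^2\le\lambda\big(\|\phi\|^2-\|P\phi\|^2\big).$$
This extends to $L^2$ by density. Each spectral value $s$ of $P$ thus satisfies $(1-s)(\lambda(1+s)-s)\ge0$. Hence $s=1$ or $s\le\lambda/(1-\lambda)=1/(A-k+2)$.

If $P\phi=\phi$, then $\phi(u_1)=\phi(u_2)$ almost surely. The density of $(u_1,u_2)$ relative to a uniform orthogonal pair is bounded above and below. So $R\phi=\phi$, which forces $\phi$ to be constant. The spectral measure of a centered function therefore has no mass at $1$, and the induction is complete. $\square$

### 4.2 From pairs to products

*Proof of Theorem 3.* Put $\eta=(T^2/K)^{1/3}\le1/4$, $n=\lfloor(1-2\eta)K\rfloor+1$ and $\tilde g=g^{K/n}$. The product $\prod_{j\le K}g(u_j)$ is the geometric mean of $\prod_{j\in S}\tilde g(u_j)$ over all $n$-element sets $S$. Hence
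$$\mathbb E\prod_{j\le K}g(u_j)\le\mathbb E\prod_{j\le n}\tilde g(u_j).\tag{7}$$

Since $n\ge K/2$, we have $\sup\tilde g/\inf\tilde g\le T^2=\eta^3K$. Also $d=K-n+2\ge2\eta K+1$. For any weight with ratio at most $T^2$, Lemma 4 applies with $A\ge4K/(3\eta)$, so $A-n\ge K/\eta$. With $p_0=1+\eta$, it gives
$$\operatorname{Var}\sum_{j\le n}\phi(u_j)\le p_0\,n\,\mathbb E\phi(u_1)^2.\tag{8}$$

Let $G=\tilde g^{p_0}/\int\tilde g^{p_0}d\sigma$ and $G_s=1-s+sG$. For $s\in[0,1]$, define
$$\Psi(s)=\log\mathbb E\prod_{j\le n}G_s(u_j)^{1/p_0}.$$
Then $\Psi(0)=\Psi'(0)=0$. Each weight $G_s^{1/p_0}$ has ratio at most $T^2$. Taking moments under the corresponding weighted law, with $\phi=(G-1)/G_s$, equation 8 gives
$$\Psi''(s)=\frac1{p_0^2}\operatorname{Var}\sum_{j\le n}\phi(u_j)-\frac n{p_0}\mathbb E\phi(u_1)^2\le0.$$
Thus $\Psi(1)\le0$, and the right side of equation 7 is at most $\|\tilde g\|_{p_0}^n=\|g\|_{p_0K/n}^K$. Finally, $p_0K/n\le(1+\eta)/(1-2\eta)\le1+6\eta$. $\square$

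**Corollary 5 (Frames Inside a Set).** *For every Borel set $E\subseteq\mathbb S^{K-1}$,*
$$\mathbb P(u_1,\dots,u_K\in E)\le\big(\sigma(E)+7K^{-1/5}\big)^K.$$

*Proof.* We may assume $K^{-1/5}\le1/4$. Apply Theorem 3 with $T=K^{1/5}$ and $g=\max(\mathbf 1_E,1/T)$, and use $y^{1/p}\le y+p-1$. $\square$

Equation 3 gives only $\sigma(E)^{K/2}$. For a hemisphere, the probability is exactly $\sigma(E)^K$.

## 5 The degree-two constraint

Subtracting the mean of $f$ and doubling $L$, we assume $\int f\,d\sigma=0$, $|f|\le L$ and $V=\int f^2d\sigma>0$. Constants $C,c>0$ depend only on $L$, and $K$ is large in terms of $L$. Write $\Lambda=\Lambda(f)$, let $q=q_B$ be the minimizer, and put $g_*=e^{f+q-\Lambda}$.

**Lemma 6 (Size of the Optimal Control Variate).** *We have $0\le\Lambda\le CV$ and $\|B\|_F^2\le CV$. There is $r=r(L)>1$ such that, for all $\tau\ge1$,*
$$\big\|(1+g_*)\mathbf 1_{\{|q|>\tau\}}\big\|_{L^r(\sigma)}\le CVe^{-c\tau}.\tag{9}$$

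The proof is in Appendix A.1.

### 5.1 The upper bound

By equation 1, we may replace $f$ by $f+q$. Theorem 3 does not apply to this function directly, because its supremum can grow with $K$. We must first rule out the possibility that a few columns carry a large part of $\sum_jq(u_j)_+$.

Let $\pi$ be the law on frames with density proportional to $\exp\sum_jf(u_j)$. Let $\nu$ be the law of one column under $\pi$. It is isotropic by equation 1.

**Lemma 7 (Quadratic Moment under the Tilt).** *We have $\int q^2d\nu\le4e^{4L}\|B\|_F^2$.*

*Proof.* Put $H_{ij}=K\,u_i^\top Bu_j$. Given $u_3,\dots,u_K$, the pair $(u_1,u_2)$ is a frame of a plane. For a uniform frame of that plane, $H_{11}-H_{22}$ and $2H_{12}$ have the same second moment. Under $\pi$, the conditional density varies by a factor of at most $e^{4L}$. Therefore
$$\mathbb E_\pi(H_{11}-H_{22})^2\le4e^{4L}\,\mathbb E_\pi H_{12}^2.$$
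Exchangeability and $\sum_jH_{jj}=0$ give $\mathbb E_\pi H_{11}H_{22}\le0$, so the left side is at least $2\int q^2d\nu$. Since $\|H\|_F=K\|B\|_F$, exchangeability also gives $\mathbb E_\pi H_{12}^2\le2\|B\|_F^2$. $\square$

*Proof of the upper bound in Theorem 1.* Let $\Delta$ be $K^{-1}$ times the relative entropy of $\pi$ with respect to Haar measure. Then $F_K(f)=\int f\,d\nu-\Delta\ge0$. Convexity of $\theta\mapsto F_K(\theta f)$ and Theorem 3 give
$$\Delta\le\int f\,d\nu\le F_K(2f)\le CV.$$

Take $\tau=(\log K)/8$, let $q^\tau$ be $q$ clipped to $[-\tau,\tau]$, and put $\psi=f+q^\tau$. Let $p$ be the exponent in Theorem 3 for $T=e^{2(L+\tau)}$, so that $p-1\le CK^{-1/6}$. The Gibbs variational inequality and Theorem 3, applied to $e^{\psi/p}$, yield
$$p\Delta\ge\int\psi\,d\nu-\log\int e^\psi d\sigma.$$
Using $\int q\,d\nu=0$, we obtain
$$F_K(f)\le\int(q-q^\tau)\,d\nu+\log\int e^\psi d\sigma+(p-1)\Delta.$$
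Since $q-q^\tau\le q^2/(4\tau)$, Lemmas 6 and 7 bound the first term by $CV/\tau$. Also $\int e^\psi d\sigma\le e^\Lambda+e^L\sigma(q<-\tau)$, so the second term is at most $\Lambda+CVe^{-c\tau}$. The third is at most $CVK^{-1/6}$. $\square$

### 5.2 The lower bound

We build a frame one vector at a time. Each vector is drawn from a fixed density restricted to the orthogonal complement of its predecessors. The density is a bounded substitute for $g_*$.

**Lemma 8 (Bounded Isotropic Density).** *For every sufficiently large $T$, there is an isotropic probability density $0\le g\le T$ such that*
$$J:=\int g\,(f-\log g)\,d\sigma\ge\Lambda-CVT^{-c},\qquad\int(g-1)^2d\sigma\le CT^2V.$$

The proof is in Appendix A.2. For a subspace $W$ of dimension $d$, with orthogonal projector $P_W$, define the mass and anisotropy of $g$ by
$$m(W)=\bar g(W),\qquad b(W)=d\int g(v)\,vv^\top d\sigma_W(v)-m(W)P_W.$$
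One *step* draws $u$ from $g\,\sigma_W/m(W)$ and replaces $W$ by $W'=W\cap u^\perp$.

**Lemma 9 (Stability of Isotropy).** *Let $T\ge1$, $0\le g\le T$ and $|g-1|\le\rho\le2T$. Let $d_0\ge\max(T^3,3)$, put $\omega=T/d_0$, and define*
$$\Phi(W)=(m(W)-1)^2+\|b(W)\|_F^2+\omega\int\rho^2d\sigma_W.$$
*There is an absolute constant $C_0\ge1$ with the following property. If $d=\dim W\ge d_0$ and $\Phi(W)\le1/4$, then one step satisfies*
$$\mathbb E\,\Phi(W')\le(1+C_0/d)\,\Phi(W),\tag{10}$$
$$|\mathbb E\,\bar h(W')-\bar h(W)|\le C_0\,\omega^{-1/2}\,\Phi(W)/d\qquad\text{whenever }|h|\le\rho.\tag{11}$$

Appendix A.3 proves this lemma. Because $C_0$ does not depend on $T$, the construction can run until only $K^{1-c}$ dimensions remain. Appendix A.4 shows that each step contributes approximately $J$ to $KF_K(f)$, which completes the proof of Theorem 1.

## 6 Anisotropic Gaussian targets

For $Q=\mathcal N(0,\Sigma)$, the directional characteristic function is $\exp(-t^2u^\top\Sigma u/2)$. It is monotone in a single Rayleigh quotient, and for such functions the comparison with independent sampling has no error term.

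**Proposition 10 (Convex Domination).** *Let $\Sigma$ be symmetric, let $\phi$ be continuous and monotone, and let $v_1,\dots,v_K$ be independent with law $\sigma$. For every $K\ge2$ and every convex $\Theta:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\Theta\Big(\sum_j\phi(u_j^\top\Sigma u_j)\Big)\le\mathbb E\,\Theta\Big(\sum_j\phi(v_j^\top\Sigma v_j)\Big).$$

*Proof.* We may assume that $\phi$ is nondecreasing and, by continuity, that $\Sigma$ has distinct eigenvalues $\lambda_1>\dots>\lambda_K$. Let $\mu$ be the ordered spectrum of the compression of $\Sigma$ to $u_1^\perp$. On the box $\lambda_{i+1}<\mu_i<\lambda_i$, it has the Dixon–Anderson density (Forrester & Rains, 2005), proportional to
$$\prod_{i<j}(\mu_i-\mu_j)\prod_{i,l}|\mu_i-\lambda_l|^{-1/2}.$$
The mixed second derivatives of its logarithm are positive. By the FKG inequality for such densities (Karlin & Rinott, 1980), nondecreasing functions of $\mu$ have nonnegative covariance.

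Put $X_j=\phi(u_j^\top\Sigma u_j)$ and $Y=\sum_{j=2}^nX_j$ for any $n\le K$. The variable $X_1=\phi(\operatorname{tr}\Sigma-\sum_i\mu_i)$ is nonincreasing in $\mu$. Given $u_1$, the other Rayleigh quotients have the law of the diagonal of $O^\top\operatorname{diag}(\mu)O$ with $O$ Haar. So the conditional law of $Y$ is stochastically nondecreasing in $\mu$.

It follows that nondecreasing functions of $X_1$ and of $Y$ have nonpositive covariance. For such a pair, replacing $X_1$ by an independent copy increases $X_1+Y$ in convex order (Shao, 2000, Theorem 1). Exchangeability and induction on $n$ finish the proof. $\square$

The rank-one case corresponds to the setting of Lin et al. (2020). The proposition also covers the population SIGReg loss of an embedding $\mathcal N(0,sI_K)$ against $\mathcal N(0,\Sigma)$ when $s\le\lambda_{\min}(\Sigma)$ or $s\ge\lambda_{\max}(\Sigma)$.

## 7 Discussion and limitations

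Theorem 1 attributes the whole leading-order effect of orthogonality to degree two. The best control variate depends on the size of the deviation. A frame benefits from it without computing it, because equation 1 holds for all quadratics simultaneously.

Our results concern estimation at a fixed embedding. They do not determine the optimization threshold $M^*$ measured by Raza (2026). Theorem 1 requires a uniform bound on the integrand, and its constants are not tuned for small $K$. Its error is measured against the total variance, so it identifies the leading term only when the nonquadratic share of that variance is large compared with the error. We do not know whether the rate $1/\log K$ can be improved.

## 8 Conclusion

For bounded integrands in high dimension, random orthonormal frames satisfy Sanov's theorem under the single constraint of isotropy. Orthogonal slicing thus attains the error exponent of the best quadratic control variate, and the remaining dependence between its directions leaves that exponent unchanged to leading order.

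## A Proofs

### A.1 Proof of Lemma 6

Let $B'$ be symmetric and traceless, with eigenvalues $\beta_i\le1/2-\kappa$ for some $\kappa>0$. Let $\gamma\sim\mathcal N(0,I_K)$. Since $q_{B'}(u)=\mathbb E[\gamma^\top B'\gamma\mid\gamma/\|\gamma\|=u]$, Jensen's inequality gives
$$\int e^{q_{B'}}d\sigma\le\prod_i(1-2\beta_i)^{-1/2}\le e^{C_\kappa\|B'\|_F^2}.\tag{12}$$
Applying this to $\pm B'/(4\|B'\|_F)$ shows that every nonzero traceless $B'$ satisfies
$$\sigma(|q_{B'}|>\tau)\le Ce^{-\tau/(4\|B'\|_F)}.\tag{13}$$
Moreover, $\|q_{B'}\|_2^2=2K\|B'\|_F^2/(K+2)$. By equation 13 and Hölder interpolation, all $L^s$ norms with $1\le s<\infty$ are therefore equivalent on $\mathbb R\oplus\mathcal Q$, with constants independent of $K$.

Jensen's inequality and comparison with the control variate $0$ give $1\le e^\Lambda\le\int e^fd\sigma\le1+CV$. Put $\chi(y)=e^y-1-y$. Then $\int\chi(f+q)\,d\sigma\le CV$. We have $\chi(y)\ge\chi(-|y|)$, so convexity yields $\chi(-\|f+q\|_1)\le CV$. Since $V\le L^2$, this implies $\|f+q\|_1\le C\sqrt V$. Norm equivalence now gives $\|B\|_F^2\le CV$.

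Let $\beta\ge0$ be the largest eigenvalue of $B$, with unit eigenvector $z$, and put $\xi=K(z^\top u)^2-1$. Then $\mathbb E_\sigma[q\mid z^\top u]=\beta K\xi/(K-1)$. The function $s\mapsto\mathbb E_\sigma e^{s\xi}$ is nondecreasing for $s\ge0$, so
$$\mathbb E_\sigma e^{\beta\xi}\le\int e^qd\sigma\le e^{2L}.$$
As $K\to\infty$, the variable $\sqrt K\,z^\top u$ converges in law to a standard Gaussian. Hence $\liminf_K\mathbb E_\sigma e^{s\xi}\ge e^{-s}(1-2s)^{-1/2}$ for $s<1/2$. Choose $\kappa=\kappa(L)\in(0,1/2)$ so that this limit exceeds $e^{2L}$ at $s=1/2-\kappa$. Then $\beta\le1/2-\kappa$ for $K\ge K_0(L)$.

Equation 12, applied to $(1+\kappa)B$, gives $\|g_*\|_{1+\kappa}\le C$. For $r=1+\kappa/2$, Hölder's inequality and equation 13 bound the left side of equation 9 by $Ce^{-c\tau/\sqrt V}$. Because $\tau\ge1$ and $V\le L^2$, this is at most $CVe^{-c\tau}$ after adjusting the constants. $\square$

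### A.2 Proof of Lemma 8

Fix $\tau\ge1$ and put $g_0=g_*\mathbf 1_{\{|q|\le\tau\}}$. Equation 9, Hölder's inequality and norm equivalence give
$$\Big|\int(g_*-g_0)\phi\,d\sigma\Big|\le\varepsilon\|\phi\|_1\qquad(\phi\in\mathbb R\oplus\mathcal Q),\qquad\varepsilon=CVe^{-c\tau}.$$
By the Hahn–Banach theorem, there is a function $g_1$ with $|g_1|\le\varepsilon$ and $\int g_1\phi=\int(g_*-g_0)\phi$ for all such $\phi$. Therefore
$$g=\frac{g_0+g_1+\varepsilon}{1+\varepsilon}$$
is an isotropic probability density. It satisfies $g\le g_*+2\varepsilon$ and $g\le Ce^\tau$. Choose $\tau$ so that $Ce^\tau=T$.

By equation 4,
$$\Lambda-J=\int g\log\frac g{g_*}\le\int(g_*+2\varepsilon)\log\Big(1+\frac{2\varepsilon}{g_*}\Big)\le2\varepsilon+2\varepsilon\big(2\varepsilon+\|\log g_*\|_1\big)\le C\varepsilon.$$
This is the first assertion. On $[0,T]$ we have $y\log y-y+1\ge(y-1)^2/(2T)$, so
$$\frac{\|g-1\|_2^2}{2T}\le\int g\log g\,d\sigma=\int f(g-1)\,d\sigma-J\le\sqrt V\|g-1\|_2+CV.$$
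The second assertion follows. $\square$

### A.3 Proof of Lemma 9

Constants in this subsection are absolute, and function norms refer to $L^2(\sigma_W)$. Write $m=m(W)$, $b=b(W)$, $X=\|b\|_F^2$ and $Y=\|\rho\|^2$. Primes denote the values on $W'$. We have $m\ge1/2$ and $X\le1/4$, and the density of $u$ is at most $2T$.

Put $s(v)=v^\top bv$. The spherical fourth-moment identity gives
$$g_2=\frac{d+2}2\,s,\qquad\|s\|^2=\frac{2X}{d(d+2)},\qquad\frac X2\le\|g_2\|^2\le X.$$
In particular, $X\le2Y$. For every bounded $h$, equation 2 gives
$$\mathbb E\,\bar h(W')=\frac{\langle g,Rh\rangle}m=\bar h(W)-\frac{\langle g_2,h\rangle}{m(d-1)}+O\Big(\frac{\sqrt Y\,\|h\|}{d^2}\Big).\tag{14}$$
Since $\sqrt{XY}\le\omega^{-1/2}\Phi$ and $Y/d\le\omega Y\le\Phi$, this proves equation 11.

**Mass and envelope.** Taking $h=g-1$ in equation 14 gives $|\mathbb Em'-m|\le C(X/d+Y/d^2)$. Also $\mathbb E(m'-m)^2\le2T\|Rg-m\|^2\le CTY/d^2$. Hence
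$$\mathbb E(m'-1)^2\le(m-1)^2+CX/d+CTY/d^2.\tag{15}$$
Taking $h=\rho^2$, whose norm is at most $2T\sqrt Y$, gives
$$\mathbb EY'\le Y+CT\sqrt{XY}/d+CTY/d^2.\tag{16}$$

**Anisotropy created by other degrees.** The matrix $b'$ is linear in $g$. The constant part of $g$ contributes zero. The component $g_2$ contributes $\kappa b^\circ$, where $\kappa=(d+2)/(d+1)$ and $b^\circ$ is the orthogonal projection of $b$ onto the traceless matrices on $W'$. Let $e(u)$ be the contribution of $h=g-m-g_2$. We claim that
$$\int\|e(u)\|_F^2\,d\sigma_W(u)\le CY/d^2.\tag{17}$$

Let $v,v'$ be conditionally independent uniform points of a uniformly random equator of the sphere of $W$, and put $t=v^\top v'$. The left side of equation 17 equals
$$\mathbb E\big[h(v)h(v')\big((d-1)^2t^2-(d-1)\big)\big].$$
Let $P_k$ be the Gegenbauer polynomials for $\mathbb S^{d-1}$, with $P_k(1)=1$. By the Funk–Hecke formula, this quadratic form acts on degree $k$ as multiplication by $\mathbb E[P_k(t)((d-1)^2t^2-(d-1))]$. The same formula gives $\mathbb EP_k(t)=r_k^2\ge0$.

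The recurrence
$$(2k+d-2)\,tP_k=(k+d-2)P_{k+1}+kP_{k-1}$$
writes $t^2P_k$ as a convex combination of $P_{k+2}$, $P_k$ and $P_{k-2}$. Odd degrees therefore contribute zero. For even $k\ge6$, we get $\mathbb E\,t^2P_k(t)\le r_4^2\le C/d^4$. For $k=4$, the coefficient of $P_2$ is $12/((d+6)(d+4))$, so again $\mathbb E\,t^2P_4(t)\le C/d^4$. Since $h$ has no component of degree $0$ or $2$ and $\|h\|^2\le Y$, equation 17 follows.

**Growth of anisotropy.** Expanding $\|b'-\kappa b^\circ\|_F^2=\|e\|_F^2$ and using $\langle b^\circ,b'\rangle=\langle b,b'\rangle$, we obtain
$$X'=2\kappa\langle b,b'\rangle-\kappa^2\|b^\circ\|_F^2+\|e\|_F^2.\tag{18}$$
Direct calculation gives $\|b^\circ\|_F^2=X-2\|bu\|^2+\frac{d-2}{d-1}s(u)^2$. Moreover,
$$\mathbb E\|bu\|^2=\frac{\operatorname{tr}\big(b^2(mP_W+b)\big)}{md}\le\frac{2X}d.$$

For the first term in equation 18, the definition of $b'$ gives $\langle b,b'\rangle=(d-1)R(gs)(u)+s(u)Rg(u)$. Self-adjointness of $R$ yields
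$$\mathbb E\langle b,b'\rangle=\frac dm\,\langle g,R(gs)\rangle.$$
Apply equation 14 with $h=gs$. Its mean is $X/d$, its norm is at most $CT\sqrt X/d$, and
$$\langle g_2,gs\rangle=\frac{d+2}2\int gs^2d\sigma_W\ge0.$$
We may therefore discard the degree-two term, leaving $\mathbb E\langle b,b'\rangle\le X+CTY/d^2$. Equations 17 and 18, together with $2\kappa-\kappa^2\le1$, now give
$$\mathbb EX'\le X+CX/d+CTY/d^2.\tag{19}$$

Add equations 15 and 19 to $\omega$ times equation 16. We have $T/d\le\omega\le1$. We also have $\omega T\sqrt{XY}\le\Phi$, because $T^2\omega\le1$. This proves equation 10. $\square$

### A.4 Proof of the lower bound in Theorem 1

Set
$$\alpha=\frac1{4(C_0+6)},\qquad T=K^\alpha,\qquad d_0=\lceil K^{1-\alpha}\rceil,\qquad n=K-d_0.$$
Take $g$ from Lemma 8 and put $\rho=|f|+|g-1|$. For large $K$, the hypotheses of Lemma 9 hold, and $Y_0:=\int\rho^2d\sigma\le CT^2V$.

Start from $W_0=\mathbb R^K$. Step $j$ draws $u_{j+1}$ in $W_j$ and produces $W_{j+1}$. Stop at the first index $\zeta$ for which $\Phi(W_\zeta)>1/4$ or $\zeta=n$. Complete the frame with a Haar frame of $W_\zeta$.

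Because $g$ is an isotropic probability density, $\Phi(W_0)=\omega Y_0$. Equation 10 gives
$$\mathbb E\,\Phi(W_{j\wedge\zeta})\le(K/d_0)^{C_0}\,\omega Y_0\qquad(j\le n).\tag{20}$$
Define
$$\mathcal E=T^2(K/d_0)^{C_0+1}\,\omega^{1/2}\,Y_0\le CVK^{\alpha(C_0+6)-1/2}=CVK^{-1/4}.$$
Summing equation 11 along the stopped process gives
$$\Big|\mathbb E\,\bar h(W_{j\wedge\zeta})-\int h\,d\sigma\Big|\le C\mathcal E\qquad\text{whenever }|h|\le T\rho.\tag{21}$$

The constructed frame has density $\prod_{j<\zeta}g(u_{j+1})/m(W_j)$ with respect to Haar measure. The Gibbs variational inequality gives
$$KF_K(f)\ge\mathbb E\sum_{j<\zeta}\big[(f-\log g)(u_{j+1})+\log m(W_j)\big]+\mathbb E\,(K-\zeta)\bar f(W_\zeta).\tag{22}$$

Let $h=gf-(g\log g-g+1)$, so that $\int h\,d\sigma=J$. Since $0\le y\log y-y+1\le(y-1)^2$, we have $|h|\le T\rho\le2T^2$. On $\{j<\zeta\}$, write $m=m(W_j)$. The conditional expectation of the $j$th summand in equation 22 is
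$$\frac{\bar h(W_j)}m+\log m-\frac{m-1}m\ \ge\ \frac{\bar h(W_j)}m\ \ge\ \bar h(W_j)-2T\omega^{-1/2}\Phi(W_j).$$
By equation 20 and Markov's inequality, $T^2\,\mathbb P(\zeta<n)\le4\mathcal E$. Combining this with equations 20 and 21, each of the $n$ indices $j$ contributes at least $J-C\mathcal E$ to equation 22.

For the last term, equation 21 and $\int f\,d\sigma=0$ give
$$\mathbb E\,(K-\zeta)\bar f(W_\zeta)\ge d_0\,\mathbb E\bar f(W_\zeta)-KL\,\mathbb P(\zeta<n)\ge-CK\mathcal E.$$
Hence $F_K(f)\ge(1-d_0/K)J-C\mathcal E$. Lemmas 6 and 8 turn this into $F_K(f)\ge\Lambda-CVK^{-c}$. $\square$

### A.5 Proof of Corollary 2

Equation 4 gives $I(x)=\theta x-\Lambda(\theta f)$, with the infimum attained at $\nu_{\theta f}$. Independence of the frames gives $\mathbb Ee^{\theta MS_M}=e^{MF_K(\theta f)}$. The upper tail bound follows from Markov's inequality and Theorem 1.

For the lower bound, apply Lemma 6 to $\theta f$ with $\tau=1$. Splitting the integral according to whether $|q|\le1$ gives $\int f^2d\nu_{\theta f}\le CV$. Put $\kappa=(\log K)^{-1/2}$ and $s=\pm\kappa\theta$. Reusing the minimizer for $\theta f$, we get
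$$\Lambda((\theta+s)f)\le\Lambda(\theta f)+\log\int e^{sf}d\nu_{\theta f}\le\Lambda(\theta f)+sx+Cs^2V.$$

Let $\mathbb P_\theta$ be the ODS law tilted by $e^{\theta MS_M}$. By Theorem 1,
$$\mathbb E_\theta\,e^{sM(S_M-x)}\le e^{C_1M\kappa^2\theta^2V}$$
for some $C_1=C_1(L)$. Set $\eta=(C_1+2)\kappa\theta V$. Since $M\kappa^2\theta^2V\ge1$, Markov's inequality gives $\mathbb P_\theta(|S_M-x|>\eta)\le2e^{-2}<1/2$. Undoing the tilt,
$$\mathbb P(S_M\ge x-\eta)\ge\tfrac12\,e^{M[F_K(\theta f)-\theta(x+\eta)]}\ge e^{-M[I(x)+C\kappa\theta^2V]}.\qquad\square$$
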